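# The Price of Stability for Decimated Framelet Systems on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undecimated spectral framelets on a graph with $N$ vertices vary stably with the edge weights, but they store $N$ coefficients for every octave of the spectrum. Decimated systems store $O(N)$ coefficients in total, but they rest on clusterings or sampling sets that jump when the weights move. We determine how much decimation is compatible with continuity. The least redundancy of a band-limited frame that depends continuously on the graph is $\Theta(\sqrt{\log N})$. For graphs whose spectrum spans $J$ octaves it is $\Theta(\min\{J,\sqrt{\log N}\})$. The lower bound assumes no modulus of continuity and no frame bounds. The upper bound is attained by one tight system, defined for all connected weighted graphs, whose Lipschitz constant under relative perturbations is $O(\log\log N)$. A variant has an absolute Lipschitz constant and redundancy $O(\sqrt{\log N\log\log N})$. We also find the optimal order when the edge set is prescribed.

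**Keywords:** Graphs, Decimated tight framelets, Stability, Redundancy, Graph pooling, Coarse-grained chain, Borsuk–Ulam theorem, Spectral sparsification

## 1 Introduction

The graph that carries a data set is seldom known exactly. Travel times on a road network drift, similarities are estimated from noisy features, and a graph neural network may update its edge weights during training. A representation of graph signals should therefore change little when the graph changes little. It should also separate frequencies, and its *redundancy*, the number of coefficients divided by the number $N$ of vertices, should be small.

Undecimated framelets (Hammond et al., 2011; Dong, 2017) apply one filter to each octave of the Laplacian spectrum and keep all outputs. They are stable. Their redundancy is the number of octaves, which is of order $\log N$ for a path and can be of order $N$ for a weighted graph. Zheng, Zhou, Wang and Zhuang (2022) introduced decimated framelets to remove this cost, by storing each level on one graph of a coarse-grained chain. The chain comes from a clustering algorithm, and it changes abruptly with the weights.

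Can a decimated system be stable? We show that the best possible redundancy is of order $\sqrt{\log N}$, strictly between those of the two known families. The argument has four ingredients.

1. A vector $y$ becomes a low-frequency signal if we join the vertices at which it takes similar values. The resulting graph does not distinguish $y$ from $-y$, so the Borsuk–Ulam theorem forces about $N$ coefficients in the band of $y$. Nesting $s$ such vectors at separated frequencies takes $2^{O(s^2)}$ soft clusters. This is possible until $s$ is of order $\sqrt{\log N}$.

2. Up to a constant factor, every Laplacian is diagonal in one of only $N^{O(N)}$ chain-based orthonormal bases, whatever the range of its weights.

3. We downsample each band with a random matrix fixed in advance, and fade in a matrix twice as large when the first is about to fail. A safety margin of about $h$ octaves costs $O(Nh)$ coefficients and makes the failure probability $2^{-\Omega(h)}$ per row. By item 2, no graph can make more than $O(N\log N/h)$ rows fail. The two costs balance at $h=\sqrt{\log N}$.

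4. The random matrices may be badly conditioned on a band. A change of the graph acts on them multiplicatively, however, and orthonormalization then loses only the double logarithm of the condition number.

The contributions are as follows.

- (i) We find the least redundancy of continuous band-limited frames up to a constant factor (Theorem 3). In particular, bounded redundancy is impossible.
- (ii) We show that up to order $\sqrt{\log N}$ separated bands admit asymptotically no continuous decimation (Theorem 5). This applies to every linear multiscale transform, band-limited or not, and to graph pooling.
- (iii) We construct a decimated tight framelet system of optimal redundancy whose stability constant is $O(\log\log N)$ on all weighted graphs (Theorem 9).
- (iv) For a prescribed set of $TN$ edges and $T$ octaves, we show that the optimal order is $\sqrt{\log T}$ (Theorem 4). On a fixed mesh with polynomially bounded weight ratios, this lowers the redundancy of stable framelets from $O(\log N)$ to $O(\sqrt{\log\log N})$.

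Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the main theorems and proves the lower bounds. Section 5 constructs the framelets, and Section 6 counts them. Section 7 gives a small example, and Section 8 discusses what remains open.

## 2 Related Work

**Decimation.** Diffusion wavelets (Coifman and Maggioni, 2006) and critically sampled filter banks (Narang and Ortega, 2012; Li et al., 2019) reduce redundancy on one given graph. They select columns, bipartitions or sampling sets, which are discrete choices. Soft cluster assignments (Ying et al., 2018) are continuous, and Corollary 8 limits what they can preserve.

**Stability.** Perturbation bounds for undecimated graph wavelets are due to Gama et al. (2019), Zou and Lerman (2020) and Perlmutter et al. (2023). Lemma 2(c) is a version of these bounds. Stability has also been studied for pruned scattering trees (Ioannidis et al., 2022) and for pooling of graphs sampled from one graphon (Parada-Mayorga et al., 2023). We know of no earlier superlinear lower bound for continuous graph wavelet frames, and no earlier band-limited tight frame that is stable on all graphs with redundancy $o(\log N)$.

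**Topological obstructions.** A twisted vector bundle has continuous frames but no continuous basis (Kuchment, 2009; Freeman et al., 2014). Dym et al. (2024) rule out continuous canonicalization in equivariant learning. DeVore et al. (1989) used Borsuk's theorem to bound continuous encodings from below, and Cohen et al. (2022) obtained stable encodings from metric entropy and random projections. Our two bounds follow these two principles. Lemma 6 uses the cohomological index of Fadell and Husseini (1988) on a product of spheres, a setting familiar from mass partition problems (Ramos, 1996).

**Most related works.** The question and the idea of a chain-based basis come from Zheng et al. (2022). Our count of such bases rests on the sparsification theorem of Batson et al. (2012). Each downsampling block is a randomized range finder (Halko et al., 2011), a method applied to graph filters by Paratte and Martin (2016). Its error is the radius of a random section of an ellipsoid (Hinrichs et al., 2021). Those analyses treat one operator at a time, whereas we need one draw to serve all graphs. Multiplicative perturbations of polar factors were studied by Li (1997), and the logarithmic loss in Lemma 10 is the familiar one of triangular truncation (Davies, 1988).

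## 3 Preliminaries

We write $\log$ for the logarithm to base 2, and $c,C$ for positive absolute constants. Except in Section 7, $N$ exceeds a suitable absolute constant. Unmarked norms are Euclidean or operator norms.

### 3.1 Graphs and Laplacians

A graph has vertices $1,\dots,N$ and symmetric weights $w(p,q)\ge0$, and is connected. Its Laplacian is given by
$$\langle f,Lf\rangle=\sum_{p<q}w(p,q)\,(f(p)-f(q))^2 .$$
Let $H=\mathbf 1^\perp\subset\mathbb R^N$ and $n=N-1$. We regard $L$ as a member of the cone $\mathscr P$ of positive definite operators on $H$. Functions of $L$ are extended by zero on the constants. For $I\subset[0,\infty)$, let $H_L(I)\subset\mathbb R^N$ be the span of the eigenvectors with eigenvalues in $I$.

Let $\mathscr L_N=\mathscr L_{N,\infty}$ be the set of all these Laplacians. Let $\mathscr L_{N,J}$ consist of those whose nonzero eigenvalues lie in $[2^{-J},1]$. Let $\mathscr L_{E,J}\subset\mathscr L_{N,J}$ consist of those whose weights vanish outside the edge set $E$.

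We measure perturbations by
$$d(L,L')=\min\{t\ge0:\ e^{-t}L\preceq L'\preceq e^tL\}.$$
Multiplying each weight by a factor in $[e^{-t},e^t]$ moves $L$ by at most $t$.

A smooth curve in $\mathscr P$ has *unit speed* if $\|L^{-1/2}\dot LL^{-1/2}\|\le1$. This property is unchanged when the curve is multiplied by a positive constant. Any $L\ne L'$ are joined in time $d(L,L')$ by a unit speed curve $L^{1/2}e^{tX}L^{1/2}$ with $\|X\|=1$. Lipschitz bounds therefore follow from derivative bounds along such curves.

### 3.2 Framelet Schemes

**Definition 1.** A *scheme* on $\mathscr C\subset\mathscr L_N$ is a countable family of continuous maps $\psi_i:\mathscr C\to\mathbb R^N$ such that the vectors $\psi_i(L)$ span $\mathbb R^N$ for every $L$. Its *redundancy* is
$$\frac1N\,\sup_{L\in\mathscr C}\#\{i:\psi_i(L)\ne0\}.$$
Put $\mathbf W(L)f=(\langle f,\psi_i(L)\rangle)_i$. The scheme

- has *ratio* $K$ if each $\psi_i(L)$ lies in $H_L([\mu,K\mu])$ for some $\mu\ge0$, which may depend on $i$ and $L$;
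- is *tight* if $\|\mathbf W(L)f\|=\|f\|$ for all $L$ and $f$;
- is *$\Lambda$-stable* if $\|\mathbf W(L)-\mathbf W(L')\|\le\Lambda\,d(L,L')$ for all $L,L'$.

Framelets may thus fade in, fade out and change frequency as the graph varies. Only the nonzero ones are counted.

Fix a smooth $g\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}g(2^{-j}x)^2=1$ for $x>0$. Put $g_j(L)=g(2^{-j}L)$. The *undecimated scheme* consists of $\mathbf 1/\sqrt N$ and the columns of all $g_j(L)$. It is tight, has ratio 4, and has redundancy $O(J)$ on $\mathscr L_{N,J}$.

### 3.3 Derivatives of Filters

If $\varphi(u)=\int\widehat\varphi(\omega)e^{i\omega u}d\omega$ and the $u_a$ are real, then for every square matrix $X$,
$$\big\|\big(\varphi(u_a-u_b)X_{ab}\big)_{a,b}\big\|\le\|\widehat\varphi\|_{L^1}\|X\|. \tag{1}$$
Indeed, the matrix on the left is an integral of unitary conjugates of $X$ against $\widehat\varphi$.

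**Lemma 2.** Let $\nu_\alpha(x)=(x^\alpha+x^{-\alpha})^{-1}$ with $0<\alpha\le1/4$. Along a unit speed curve:

- (a) $\frac d{dt}\nu_\alpha(L)=A\,\nu_\alpha(L)$ for some $A$ with $\|A\|\le C\alpha$;
- (b) $\|\frac d{dt}\varphi(L)\|\le C_\varphi$ for each $\varphi\in C_c^\infty(0,\infty)$;
- (c) $\sum_j\|\frac d{dt}g_j(L)f\|^2\le C\|f\|^2$, so the undecimated scheme is $C$-stable.

**Proof.** Let $X=L^{-1/2}\dot LL^{-1/2}$ and $|\gamma|\le1/4$. Work in an eigenbasis of $L$, with eigenvalues $e^{u_a}$. By the divided difference formula (Bhatia, 1997, Section V.3), the entries of $L^{-\gamma}\frac d{dt}L^\gamma$ are $\varphi_\gamma(u_a-u_b)X_{ab}$, where
$$\varphi_\gamma(u)=\frac{1-e^{-\gamma u}}{2\sinh(u/2)} .$$
Both $\varphi_\gamma$ and $\varphi_\gamma'$ are bounded by $C|\gamma|(1+|u|)e^{-|u|/4}$. Plancherel's theorem and Cauchy–Schwarz give $\|\widehat\varphi_\gamma\|_{L^1}\le C|\gamma|$. By (1),
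$$\|L^{-\gamma}\tfrac d{dt}L^\gamma\|\le C|\gamma|. \tag{2}$$
Part (a) holds with $A=-\nu_\alpha(L)\frac d{dt}(L^\alpha+L^{-\alpha})$, by (2) and $\|\nu_\alpha(L)L^{\pm\alpha}\|\le1$.

Dividing (2) by $|\gamma|$ and letting $\gamma\to0$ gives $\|\frac d{dt}\ln L\|\le C$. Hence $\|\frac d{dt}e^{i\omega\ln L}\|\le C|\omega|$. Fourier inversion of $u\mapsto\varphi(e^u)$ proves (b).

For (c), write $g=\varphi\,\nu_{1/4}$ with $\varphi\in C_c^\infty(0,\infty)$. By (a) and (b), $\|\frac d{dt}g_j(L)f\|\le C\|\nu_{1/4}(2^{-j}L)f\|$. Finally, $\sum_j\nu_{1/4}(2^{-j}x)^2\le C$ for all $x>0$. ∎

### 3.4 Quoted Results

Besides standard facts on Stiefel–Whitney classes (Milnor and Stasheff, 1974), we use the following.

- **(S)** Every connected weighted graph has a reweighted subgraph with at most $4N$ edges whose Laplacian lies between $L$ and $9L$ (Batson et al., 2012, Theorem 1.1).
- **(G1)** If $\Omega$ is an $m\times n$ standard Gaussian matrix with $m\le n/2$, its singular values lie in $[\sqrt n/5,\,2\sqrt n]$ except with probability $2e^{-cn}$ (Davidson and Szarek, 2001, Theorem II.13).
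- **(G2)** For such $\Omega$ and a fixed $S$ with $\|S\|\le1$, we have $\mathbb P\{\|\Omega S\|>\sqrt m+\|S\|_{\rm F}+t\}\le e^{-t^2/2}$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm (Halko et al., 2011, Propositions 10.1 and 10.3).

## 4 Characterization of the Least Redundancy

### 4.1 Main Theorems

**Theorem 3.** Let $K\ge4$ and $1\le J\le\infty$.

- (i) Every scheme of ratio $K$ on $\mathscr L_{N,J}$ has redundancy at least
$$c\,\min\Big\{\frac J{\log K},\ \sqrt{\frac{\log N}{\log K}}\Big\}.$$
- (ii) There is a tight scheme of ratio 4 on $\mathscr L_N$ that is $C\log\log N$-stable and has redundancy at most $C\min\{J,\sqrt{\log N}\}$ on every $\mathscr L_{N,J}$.
- (iii) There is a tight scheme of ratio 4 on $\mathscr L_N$ that is $C$-stable and has redundancy at most $C\sqrt{\log N\log\log N}$.

From now on, $T$ is an integer with $4\log N\le T\le N$.

**Theorem 4.** If $|E|\le TN$, there is a tight scheme of ratio 4 on $\mathscr L_{E,T}$ that is $C\log\log T$-stable and has redundancy at most $C\sqrt{\log T}$. For some such $E$, every scheme of ratio $K\ge4$ on $\mathscr L_{E,T}$ has redundancy at least $c\sqrt{\log T/\log K}$.

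The upper bounds are proved in Sections 5 and 6. Both lower bounds follow from the next theorem, which asks only that each level of a transform determine the signals in its own band.

**Theorem 5.** Let $B\ge8$, and let $s$ be an integer with $1\le s\le\sqrt{\log T/\log B}$. Put
$$\lambda_j=\tfrac12B^{1-j},\qquad I_j=(\lambda_j/2,\ 2\lambda_j).$$
There are an edge set $E$ with $|E|\le TN$, depending only on $N$ and $T$, and a compact set $\mathscr F\subset\mathscr L_{E,4\log N}$ with the following property.

For $j=1,\dots,s$, let $(\psi_{j,i})_i$ be a family of continuous maps $\mathscr F\to\mathbb R^N$. Suppose that, for all $L$ and $j$, no nonzero vector of $H_L(I_j)$ is orthogonal to every $\psi_{j,i}(L)$. Then for some $L\in\mathscr F$,
$$\#\{(j,i):\ \psi_{j,i}(L)\not\perp H_L(I_j)\}\ \ge\ \Big(1-\frac1{\log T}\Big)\,sN .$$
If $T=N$, then also $\mathscr F\subset\mathscr L_{N,\,s\log B}$.

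### 4.2 A Borsuk–Ulam Lemma for Sparse Maps

Let $X=(S^{D-1})^s$. The group $\Gamma=\{\pm1\}^s$ acts freely on $X$, with the generator $\gamma_j$ negating the $j$th factor.

**Lemma 6.** For $j=1,\dots,s$, let $q_j<D$. Let $\mathbb R^{q_j}$ carry a representation of $\Gamma$ in which $\gamma_j$ acts as $-I$ and $\gamma_i$ acts as $I$ for $i<j$. Let $\Phi_j:X\to\mathbb R^{q_j}$ be continuous and equivariant, and let $Z$ be the common zero set of the $\Phi_j$.

Suppose that $a_j:Z\to\mathbb R^M\setminus\{0\}$ is continuous, odd in the $j$th variable and even in the others. Then for some $x\in Z$,
$$\sum_{j=1}^s\#\operatorname{supp}a_j(x)\ \ge\ \sum_{j=1}^s(D-q_j).$$

**Proof.** We use Čech cohomology with coefficients in $\mathbb F_2$. The quotient $X/\Gamma$ is a product of projective spaces, with cohomology ring
$$\mathbb F_2[t_1,\dots,t_s]/(t_1^D,\dots,t_s^D).$$
Here $t_j$ is the first Stiefel–Whitney class of the $j$th tautological line bundle.

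The $j$th representation splits into characters. Its associated bundle on $X/\Gamma$ therefore has top class
$$e_j=\prod_{k=1}^{q_j}(t_j+\ell_{jk}),$$
where each $\ell_{jk}$ is a linear form in $t_{j+1},\dots,t_s$. The maps $\Phi_j$ give a section of the sum of these bundles with no zero outside $Z/\Gamma$. Hence $e=\prod_je_j$ vanishes on the complement of $Z/\Gamma$.

Put $\zeta=\prod_jt_j^{D-1-q_j}$, and multiply the factors $e_jt_j^{D-1-q_j}$ in the order $j=s,s-1,\dots,1$. When the $j$th factor is reached, the product so far is $\prod_{i>j}t_i^{D-1}$, which annihilates every $\ell_{jk}$. Thus
$$e\,\zeta=\prod_jt_j^{D-1}\ne0 .$$
If $\zeta$ vanished on $Z/\Gamma$, it would vanish on an open neighbourhood of that set. The relative cup product would then give $e\zeta=0$. So $\zeta$ is nonzero on $Z/\Gamma$, and in particular $Z$ is not empty.

Let $m$ be the maximum of $\sum_j\#\operatorname{supp}a_j$ on $Z$. Normalize each $a_j$ in $\ell^1$, so that it takes values in the boundary of the cross-polytope. A point of this boundary with $k$ nonzero entries lies in a cell of dimension $k-1$. Hence $(a_1,\dots,a_s)$ induces a map from $Z/\Gamma$ into a subcomplex of $(\mathbb{RP}^{M-1})^s$ of dimension at most $m-s$.

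By equivariance, this map pulls the $j$th tautological bundle back to the $j$th tautological bundle. Every monomial of degree above $m-s$ therefore vanishes on $Z/\Gamma$. It follows that $\sum_j(D-1-q_j)=\deg\zeta\le m-s$. ∎

### 4.3 Soft Coarse-grained Chains

We now build the family $\mathscr F$. Put $\delta=1/(2\log T)$ and $k=\lceil\delta N\rceil$.

*Signals.* Consider the vectors $(\pi(1),\dots,\pi(N))$, where $\pi$ is a polynomial of degree at most $N-k$. They form a space of dimension $D=N-k+1\ge(1-\delta)N$. Let $S^{D-1}$ be its unit sphere.

Each $z\in S^{D-1}$ has at least $k$ nonzero entries. Divide $z$ by its $k$th largest absolute entry, clip the entries to $[-1,1]$, and call the result $y(z)$. This map is continuous and odd, and
$$\|y(z)\|_\infty=1,\qquad \|y(z)\|^2\ge\delta N. \tag{3}$$
For $x=(x_1,\dots,x_s)\in X$, write $y_j=y(x_j)$.

*Clusters.* Divide the vertices into at most $N/T$ blocks, each of size between $T$ and $2T-1$. For $i\ge1$, let $A_i$ be the uniform grid in $[-1,1]$ of mesh $1/\lceil B^i/\sqrt\delta\rceil$. It is symmetric and has at most $3B^i/\sqrt\delta$ points. Let $\chi_{i,a}$, $a\in A_i$, be its piecewise linear hat functions.

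A cluster at level $j$ has a label $\mathbf c=(V',a_{j+1},\dots,a_s)$, where $V'$ is a block and $a_i\in A_{i-j}$. Its membership function is
$$\phi_{j,\mathbf c}(p)=\mathbf 1_{V'}(p)\prod_{i>j}\chi_{i-j,a_i}(y_i(p)).$$
At each level these functions sum to $\mathbf 1$. Since $B^{s^2}\le T$ and $T$ is large, their number $q_j$ satisfies
$$q_j\le\frac NT\Big(\frac3{\sqrt\delta}\Big)^sB^{s^2/2}\le\frac N{\sqrt T}\,(18\log T)^{\frac12\sqrt{\log T}}\le\delta N. \tag{4}$$

*Graphs.* Define
$$\Pi_j=\sum_{\mathbf c}\frac{\phi_{j,\mathbf c}\,\phi_{j,\mathbf c}^{\top}}{\langle\phi_{j,\mathbf c},\mathbf 1\rangle},$$
where an empty cluster contributes zero. Each term has norm at most $\|\phi_{j,\mathbf c}\|_\infty$, so $\Pi_j$ is continuous in $x$. It is symmetric, has nonnegative entries and fixes $\mathbf 1$. Thus $I-\Pi_j$ is the Laplacian of a possibly disconnected graph whose edges lie inside the blocks. Expanding the squares gives
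$$\langle f,(I-\Pi_j)f\rangle=\sum_{\mathbf c}\ \min_{a\in\mathbb R}\sum_p\phi_{j,\mathbf c}(p)\,(f(p)-a)^2 . \tag{5}$$
In particular, $0\preceq\Pi_j\preceq I$.

Let $L_{\rm path}$ be the Laplacian of a fixed path through all vertices, with weights $1/4$. Its nonzero eigenvalues lie in $[N^{-2},1]$. Put
$$L(x)=\sum_{j=1}^s\lambda_j(I-\Pi_j)+\lambda_{s+1}L_{\rm path},\qquad \mathscr F=\{L(x):x\in X\}.$$
Negating one $x_i$ only permutes the clusters. Hence $L(x)$ is $\Gamma$-invariant.

Let $E$ consist of the path and all pairs inside blocks, so that $|E|\le TN$. The nonzero eigenvalues of $L(x)$ lie between $\lambda_{s+1}N^{-2}\ge N^{-4}$ and $1$. If $T=N$, there is one block and $\Pi_s$ vanishes on $H$. In that case they are at least $\lambda_s\ge B^{-s}$. This gives both inclusions for $\mathscr F$ in Theorem 5.

**Lemma 7.** Let $b(u)=\max\{0,\ 5/2-u-1/u\}$. If $y_j$ is orthogonal to every $\phi_{j,\mathbf c}$, then
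$$v_j(x)=b(L(x)/\lambda_j)\,y_j$$
is a nonzero vector of $H_{L(x)}(I_j)$.

**Proof.** The hypothesis gives $y_j\in H$ and $\Pi_jy_j=0$. Hence
$$L\succeq\lambda_j(I-\Pi_j)\succeq\lambda_j\,y_jy_j^\top/\|y_j\|^2 ,$$
which implies $\lambda_j\langle y_j,L^{-1}y_j\rangle\le\|y_j\|^2$.

For $i<j$, apply (5) at level $i$, choosing for $a$ the entry $a_j$ of the cluster label. On the support of the cluster, $|y_j(p)-a_j|\le\sqrt\delta\,B^{i-j}$. By (3),
$$\langle y_j,(I-\Pi_i)y_j\rangle\le\delta NB^{2(i-j)}\le B^{2(i-j)}\|y_j\|^2 .$$
Bounding the remaining terms of $L$ by their norms, we get
$$\frac{\langle y_j,Ly_j\rangle}{\lambda_j\|y_j\|^2}\le\sum_{i<j}B^{i-j}+\sum_{i\ge j}B^{j-i}\le1+\frac2{B-1}\le\frac97 .$$
Therefore $\langle y_j,v_j\rangle\ge(\frac52-\frac97-1)\|y_j\|^2>0$. Finally, $b$ vanishes outside $(1/2,2)$. ∎

### 4.4 Proof of the Lower Bounds

**Proof of Theorem 5.** Put $\Phi_j(x)=(\langle y_j,\phi_{j,\mathbf c}\rangle)_{\mathbf c}\in\mathbb R^{q_j}$. This map does not depend on $x_i$ for $i<j$, and it is odd in $x_j$. Negating $x_i$ for $i>j$ permutes its entries by $a_i\mapsto-a_i$. So the $\Phi_j$ are as in Lemma 6. Let $Z$ be their common zero set.

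Define $a_{j,i}(x)=\langle v_j(x),\psi_{j,i}(L(x))\rangle$ on $Z$. These functions are continuous, odd in $x_j$ and even in the other variables. By Lemma 7 and the hypothesis, for each $j$ they have no common zero. By compactness, this remains true for a finite set of indices $i$.

Lemma 6 and (4) now give a point $x\in Z$ at which at least
$$\sum_j(D-q_j)\ge(1-2\delta)\,sN$$
of the $a_{j,i}(x)$ are nonzero. Since $v_j(x)\in H_{L(x)}(I_j)$, the theorem follows. ∎

**Proof of the lower bounds in Theorems 3 and 4.** Take $B=4K$ and $\psi_{j,i}=\psi_i$ for every $j$. The hypothesis of Theorem 5 holds because the $\psi_i(L)$ span $\mathbb R^N$. An interval $[\mu,K\mu]$ meets at most one $I_j$, so each $i$ is counted at most once. The redundancy is thus at least $\max\{1,s/2\}$.

For Theorem 3, take $T=N$ and let $s$ be the integer part of $\min\{J/\log B,\sqrt{\log N/\log B}\}$. For Theorem 4, let $s$ be the integer part of $\sqrt{\log T/\log B}$. If $s=0$, the trivial bound 1 suffices. ∎

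**Corollary 8 (Pooling).** Let $P:\mathscr L_N\to\mathbb R^{m\times N}$ be continuous, with $m<(1-2/\log N)N$. Then there is a graph with at most $34\sqrt{\log N}$ eigenvalues below $1/2$ on which $P(L)$ annihilates a nonzero signal in $H_L((0,1/8))$.

**Proof.** Apply Theorem 5 with $T=N$, $B=8$ and $s=2$. Use the coordinate vectors for $j=1$ and the rows of $P$ for $j=2$. These $N+m$ vectors are too few, so $P(L)$ fails to be injective on $H_L(I_2)$ for some $L\in\mathscr F$. The eigenvalue count follows from $L\succeq\frac12(I-\Pi_1)$ and $\operatorname{rank}\Pi_1\le|A_1|\le24\sqrt{2\log N}$. ∎

## 5 Construction of Stable Decimated Tight Framelets

The upper bounds in Theorems 3 and 4 are the cases $\alpha=1/4$ and $\alpha=1/\log\log T$ of the following result.

**Theorem 9.** Let $1/\log T\le\alpha\le1/4$. Let $\mathscr C$ be either

- (a) the class $\mathscr L_N$, with $T=N$, or
- (b) a class $\mathscr L_{E,T}$ with $|E|\le TN$.

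There is a tight scheme of ratio 4 on $\mathscr L_N$ that is $C(1+\alpha\log\log T)$-stable and has redundancy at most $C\sqrt{\alpha^{-1}\log T}$ on $\mathscr C$. Its redundancy on $\mathscr L_{N,J}$ is at most $CJ$ for every $J\ge1$.

### 5.1 Random Sketches

Let $h_0$ be a sufficiently large absolute constant, and put
$$h=h_0+\sqrt{\alpha\log T},\qquad \eta=2^{-h},\qquad \beta=\eta^6,\qquad \varepsilon=\beta/T,\qquad Q=\lceil2\alpha^{-1}\log(1/\varepsilon)\rceil .$$
Then $\log(1/\varepsilon)\le C\log T$ and $48\le Q\le C\log^2T$. Define $R$ by $2^R\le n<2^{R+1}$, and let $r_0=\max\{0,R-\lceil\log T\rceil\}$. Thus
$$n/(4T)\le2^{r_0}\le N/T. \tag{6}$$

For $0\le j<Q$ and $r_0\le r<R$, draw independent standard Gaussian maps $\Omega_{j,r}:H\to\mathbb R^{2^r}$. Extend them $Q$-periodically to all $j\in\mathbb Z$. They do not depend on the graph. By (G1), with probability at least $3/4$,
$$\text{all singular values of all }\Omega_{j,r}\text{ lie in }[\sqrt n/5,\ 2\sqrt n]. \tag{7}$$
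We assume (7) in the rest of this section.

Let $\tau=\nu_\alpha+\varepsilon$, and put $\tau_j=\tau(2^{-j}L)$ for $L\in\mathscr P$. Then $\varepsilon I\preceq\tau_j\preceq I$ on $H$. Since $\nu_\alpha/\tau\le1$, Lemma 2(a) shows that along unit speed curves
$$\dot\tau_j=A\tau_j=\tau_jA^\top\quad\text{for some $A$ with }\|A\|\le C\alpha. \tag{8}$$
The constant here does not depend on $h_0$.

For an injective matrix $Y$, let $\operatorname{pol}(Y)=Y(Y^\top Y)^{-1/2}$ be its polar factor. Define
$$U_{j,r}=\operatorname{pol}(\tau_j\Omega_{j,r}^\top),\qquad P_{j,r}=U_{j,r}U_{j,r}^\top,\qquad \rho_{j,r}=\|(I-P_{j,r})\tau_j\| .$$
The number $\rho_{j,r}$ measures how much of band $j$ the sketch misses. The range of $I-P_{j,r}$ is $\tau_j^{-1}\ker\Omega_{j,r}$, so
$$\rho_{j,r}=\max_{0\ne v\in\ker\Omega_{j,r}}\frac{\|v\|}{\|\tau_j^{-1}v\|}. \tag{9}$$

**Lemma 10.** Let $Y(t)$ be a smooth curve of injective matrices with $\dot Y=AY$. If $Y$ has condition number $\kappa$, then
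$$\|\tfrac d{dt}\operatorname{pol}(Y)\|\le C\|A\|\log(2+\ln\kappa).$$

**Proof.** Write $Y=US$ with $U=\operatorname{pol}(Y)$. Differentiating gives $\dot US+U\dot S=AUS$. Hence $(I-UU^\top)\dot U=(I-UU^\top)AU$, which has norm at most $\|A\|$.

The remaining component $X=U^\top\dot U$ is skew-symmetric. With $F=U^\top AU$, we have $XS+\dot S=FS$. Subtracting the transpose gives $XS+SX=FS-SF^\top$. In an eigenbasis of $S$, with eigenvalues $e^{u_a}$, this says
$$X=M-M^\top,\qquad M_{ab}=\frac{F_{ab}}{1+e^{u_a-u_b}} .$$

Put $l=2+\ln\kappa$, so that $|u_a-u_b|\le l$. Fix $\chi\in C_c^\infty(\mathbb R)$ equal to 1 on $[-1,1]$, and let $\varphi(u)=\chi(u/l)/(1+e^u)$. The $L^1$ norms of $\varphi$, $\varphi'$ and $\varphi''$ are at most $Cl$, $C$ and $C$. Therefore
$$|\widehat\varphi(\omega)|\le C\min\{l,\ |\omega|^{-1},\ |\omega|^{-2}\},$$
and $\|\widehat\varphi\|_{L^1}\le C\log l$. Now (1) gives $\|M\|\le C\|A\|\log l$. ∎

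### 5.2 Downsampling

When $\rho_{j,r}$ is small, the range of $U_{j,r}$ nearly contains band $j$. We correct it so that the containment is exact.

Fix a smooth $\widetilde g$ with values in $[0,1]$, supported in $[1/4,4]$ and equal to 1 on $[1/2,2]$. Put $G_j=\widetilde g(2^{-j}L)$. Since $\widetilde g\le3\tau$, we have $\|(I-P_{j,r})G_j\|\le3\rho_{j,r}$. Where $\rho_{j,r}<1/6$, we may therefore define
$$\widetilde U_{j,r}=\operatorname{pol}\Big(\big(I-(I-P_{j,r})G_j\big)^{-1}U_{j,r}\Big).$$

**Lemma 11.** Let $r_0\le r<R$.

- (a) $|\ln\rho_{j,r}(L)-\ln\rho_{j,r}(L')|\le C\alpha\,d(L,L')$ on $\mathscr P$, with $C$ independent of $h_0$.
- (b) Where $\rho_{j,r}<1/6$, the range of $\widetilde U_{j,r}$ contains the range of $g_j(L)$.
- (c) On the same open set, $\|\frac d{dt}\widetilde U_{j,r}\|\le C(1+\alpha\log\log T)$ along unit speed curves.

**Proof.** We omit the indices.

(a) By (8), $\frac d{dt}\tau^{-1}v=-A^\top\tau^{-1}v$ for each fixed $v$. So the derivative of $\ln\|\tau^{-1}v\|$ is at most $C\alpha$ in absolute value. Now use (9).

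(b) If $v$ is in the range of $g_j(L)$, then $Gv=v$. Thus $(I-(I-P)G)v=Pv$ lies in the range of $U$. This says that $v$ lies in the range of $\widetilde U$.

(c) The matrix $\tau\Omega^\top$ has condition number at most $10/\varepsilon$. By (8) and Lemma 10, $\|\dot U\|\le C\alpha\log\log T$. Lemma 2(b) gives $\|\dot G\|\le C$.

The matrix $Y=(I-(I-P)G)^{-1}U$ has singular values in $[2/3,2]$, and $\|\dot Y\|\le C(1+\|\dot U\|)$. Apply Lemma 10 to $Y$ with $A=\dot Y(Y^\top Y)^{-1}Y^\top$. ∎

We next blend the different sketch sizes. For $r_0\le r<R$, put
$$\theta_{j,r}=\frac\pi2\,\min\Big\{1,\ \max\Big\{0,\ \frac{\log(1/\rho_{j,r})}h-1\Big\}\Big\}.$$
Thus $\theta_{j,r}=0$ when $\rho_{j,r}\ge\eta$, and $\theta_{j,r}=\pi/2$ when $\rho_{j,r}\le\eta^2$.

The last block does no downsampling. We set $\theta_{j,R}=\pi/2$ and let $\widetilde U_{j,R}$ be a fixed isometry from $\mathbb R^n$ onto $H$. The weights
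$$\xi_{j,r}=\sin\theta_{j,r}\prod_{r_0\le i<r}\cos\theta_{j,i},\qquad r_0\le r\le R,$$
satisfy $\sum_r\xi_{j,r}^2=1$.

**Definition 12 (Decimated framelets).** The downsampling operator at level $j$ is
$$\mathbf D_jf=\big(\xi_{j,r}\,\widetilde U_{j,r}^\top f\big)_{r_0\le r\le R},$$
where a block with $\xi_{j,r}=0$ is zero. The *decimated scheme* consists of $\mathbf 1/\sqrt N$ and the columns of the matrices $\xi_{j,r}\,g_j(L)\,\widetilde U_{j,r}$. Its coefficients at level $j$ are $\mathbf D_j\,g_j(L)f$.

### 5.3 Tightness and Stability

**Proposition 13.** If (7) holds, the decimated scheme is tight, has ratio 4 and is $C(1+\alpha\log\log T)$-stable. It has at most $2n$ framelets per level.

**Proof.** The ratio is that of the support of $g$. The count per level is $\sum_{r<R}2^r+n\le2n$. By Lemma 11(b),
$$\|\mathbf D_jg_j(L)f\|^2=\sum_r\xi_{j,r}^2\,\|g_j(L)f\|^2=\|g_j(L)f\|^2 .$$
Summing over $j$ proves tightness.

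For $r<R$, the weight $\xi_{j,r}$ is supported where $\rho_{j,r}\le\eta<1/6$. Hence $\mathbf D_j$ is locally Lipschitz on $\mathscr P$, and we may differentiate it almost everywhere along a unit speed curve.

By Lemma 11(a), $|\dot\theta_{j,r}|\le C\alpha/h$. The angles are spherical coordinates for the unit vector $\xi_j=(\xi_{j,r})_r$. The partial derivatives of $\xi_j$ with respect to them are orthogonal and have norm at most 1. There are at most $\lceil\log T\rceil$ variable angles, so
$$\|\dot\xi_j\|\le C\alpha\sqrt{\log T}/h\le C .$$
Together with Lemma 11(c) and $\sum_r\xi_{j,r}^2=1$, this gives
$$\|\mathbf D_j\|\le1,\qquad \|\dot{\mathbf D}_j\|\le\Lambda:=C(1+\alpha\log\log T).$$
Only finitely many $g_j(L)$ are nonzero along a compact curve. By Lemma 2(c),
$$\|\dot{\mathbf W}f\|\le\Lambda\Big(\sum_j\|g_j(L)f\|^2\Big)^{1/2}+\Big(\sum_j\big\|\tfrac d{dt}g_j(L)f\big\|^2\Big)^{1/2}\le(\Lambda+C)\|f\|.$$
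Integrating along the curve proves stability. ∎

## 6 Redundancy of the Decimated System

By Theorem 5, some graphs must make the sketches fail. We now bound the total size of the sketches that any one graph can defeat.

### 6.1 A Finite Dictionary of Chain-based Bases

**Lemma 14.** Let $\mathscr C$ be as in Theorem 9. There is a set $\mathscr B$ of at most $T^{CN}$ orthonormal bases of $H$ with the following property. Every $L\in\mathscr C$ satisfies $2^{-8}L\preceq L'\preceq2^8L$ for some
$$L'=\sum_{\ell=1}^n2^{k_\ell}e_\ell e_\ell^\top,\qquad (e_\ell)\in\mathscr B,\quad k_\ell\in\mathbb Z. \tag{10}$$

We call such an $L'$ a *model* of $L$.

**Proof.** *Case (a).* Apply (S) and round the weights up to powers of 2. The result $\widetilde L$ has at most $4N$ edges, and $L\preceq\widetilde L\preceq18L$.

List its edges in order of decreasing weight. Cut the list wherever two consecutive weights have ratio above $N^4$. This gives groups $E_1,E_2,\dots$. Let $L_i$ be the Laplacian of $E_i$, and let $a_i$ and $b_i$ be its least and greatest weights.

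Let $\Pi_0=I$. Let $\Pi_i$ be the orthogonal projection onto the functions in $H$ that are constant on each component of $E_1\cup\dots\cup E_i$. These components form a coarse-grained chain. The projections $\Delta_i=\Pi_{i-1}-\Pi_i$ are mutually orthogonal and sum to $I$. Since $L_i\Pi_i=0$,
$$L_i^{1/2}f=L_i^{1/2}\Delta_if+L_i^{1/2}(I-\Pi_{i-1})f. \tag{11}$$

The last term is zero for $i=1$. For $i\ge2$, join each vertex by a path in $E_1\cup\dots\cup E_{i-1}$ to a fixed root of its component. Cauchy–Schwarz along these paths gives
$$\|(I-\Pi_{i-1})f\|^2\le N^2a_{i-1}^{-1}\langle f,\widetilde Lf\rangle .$$
Also $\|L_i\|\le2|E_i|\,b_i$ and $b_i\le N^{-4}a_{i-1}$. Therefore
$$\sum_i\|L_i^{1/2}(I-\Pi_{i-1})f\|^2\le\frac8N\,\langle f,\widetilde Lf\rangle\le\frac14\langle f,\widetilde Lf\rangle .$$
By (11) and the triangle inequality, $\widehat L=\sum_i\Delta_iL_i\Delta_i$ satisfies $\frac14\widetilde L\preceq\widehat L\preceq\frac94\widetilde L$.

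To diagonalize $\widehat L$, it suffices to diagonalize $\Delta_i(L_i/a_i)\Delta_i$ on the range of $\Delta_i$ for each $i$. The basis can thus be chosen as a function of the edge list, the group of each edge, and the integers $\log(w/a_i)\in[0,16N\log N]$. It does not depend on the sizes of the gaps between groups. There are at most $N^{CN}$ such data. Rounding the eigenvalues of $\widehat L$ up to powers of 2 gives (10).

*Case (b).* Apply (S). The resulting weights are at most 9. Replace each weight $w$ by the least power of 2 that is at least $\max\{w,\ 2^{-T}/(8N)\}$. This is at most $2w+2^{-T}/(4N)$. Since $L\succeq2^{-T}I$ on $H$, the new Laplacian lies between $L$ and $20L$.

It has at most $4N$ edges, all in $E$, and each weight has at most $2T$ possible values. There are at most $(eT/4)^{4N}(2T)^{4N}$ such graphs. Choose an eigenbasis for each, and round the eigenvalues as before. ∎

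### 6.2 Failure of One Sketch

Fix a model (10). Call $\ell$ *near* $j$ if $|k_\ell-j|<Q/2$. Define a diagonal operator by
$$S_je_\ell=\begin{cases}\min\{1,\ \tau(2^{k_\ell-j})/\beta\}\,e_\ell,&\ell\text{ near }j,\\[2pt] 0,&\text{otherwise.}\end{cases}$$
Put $d_j=\|S_j\|_{\rm F}^2$. Let $F_j$ be the eigenspace of $S_j$ for the eigenvalue 1, so that $\dim F_j\le d_j$. From $\tau(2^i)\le2^{-\alpha|i|}+\varepsilon$ we obtain
$$\sum_{j\in\mathbb Z}d_j\le n\sum_{i\in\mathbb Z}\min\{1,\ 2\beta^{-2}4^{-\alpha|i|}\}+\frac{2nQ}{T^2}\le\frac{CNh}\alpha. \tag{12}$$

For $r_0\le r<R$, write $m=2^r$ and $\Omega=\Omega_{j,r}$. Let $\mathcal A(j,r)$ be the event that
$$\|\Omega S_j\|>\sqrt m/\eta\qquad\text{or}\qquad \|\Omega v\|<\eta\sqrt m\ \text{ for some unit vector }v\in F_j .$$

**Lemma 15.** For a fixed model $L'$:

- (a) If $m\ge8d_j$, then $\mathbb P(\mathcal A(j,r))\le\eta^{m/2}$.
- (b) Events $\mathcal A(j,r(j))$ with distinct levels $j$ are mutually independent.
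- (c) If (7) holds and $\mathcal A(j,r)$ does not occur, then $\rho_{j,r}(L)\le\eta^2$ for every $L$ with model $L'$.

**Proof.** (a) By (G2), the first alternative has probability at most $\exp(-m(\eta^{-1}-2)^2/2)$.

Take an $\eta^2$-net of the unit sphere of $F_j$ with at most $(3/\eta^2)^{m/8}$ points. If only the second alternative holds, some net point $v$ has $\|\Omega v\|\le2\eta\sqrt m$. For a fixed unit vector, the chi-square Chernoff bound gives this probability at most $(2\sqrt e\,\eta)^m$. A union bound gives at most $(4\eta^{3/4})^m$. For large $h_0$, the two probabilities sum to at most $\eta^{m/2}$.

(b) The event at level $j$ depends only on the vectors $\Omega_{j,r(j)}e_\ell$ with $\ell$ near $j$. Levels that differ modulo $Q$ use independent matrices. Distinct levels that agree modulo $Q$ have disjoint sets of near indices. Since $(e_\ell)$ is orthonormal, all the Gaussian vectors involved are independent.

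(c) Let $v=\tau(2^{-j}L')z\in\ker\Omega$ with $\|z\|=1$. Write $v=v_1+v_2+v_3$, where $v_1\in F_j$, the vector $v_2$ is carried by the other near indices, and $v_3$ by the rest.

On the indices of $v_2$, the operator $\tau(2^{-j}L')$ equals $\beta S_j$. Hence $\|v_2\|\le\beta$ and $\|\Omega v_2\|\le\eta^5\sqrt m$.

On the indices of $v_3$, this operator is at most $2\varepsilon$, by the choice of $Q$. Hence $\|v_3\|\le2\varepsilon\le\beta$. By (6) and (7),
$$\|\Omega v_3\|\le4\varepsilon\sqrt n\le8\varepsilon\sqrt{Tm}\le\eta^5\sqrt m .$$

Since $\Omega v=0$, we get $\eta\sqrt m\,\|v_1\|\le\|\Omega v_1\|\le2\eta^5\sqrt m$. Thus $\|v\|\le2\eta^4+2\beta\le\eta^3$, and (9) gives $\rho_{j,r}(L')\le\eta^3$. By Lemma 11(a), $\rho_{j,r}(L)\le C\eta^3$, which is at most $\eta^2$ for large $h_0$. ∎

### 6.3 All Graphs at Once

**Proof of Theorem 9.** A *witness* consists of

- a model (10) of some member of $\mathscr C$;
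- a set $\mathcal J$ of at most $2T$ integers, each within distance 9 of some $k_\ell$;
- integers $r(j)\in[r_0,R)$ with $2^{r(j)}\ge8d_j$, for $j\in\mathcal J$.

Its *size* is $\sum_{j\in\mathcal J}2^{r(j)}$. It *occurs* if all the events $\mathcal A(j,r(j))$ occur. By Lemma 15(a) and (b), a witness of size at least $M$ occurs with probability at most $2^{-hM/2}$.

We claim that only $T^{C_1N}$ witnesses need be considered, for an absolute constant $C_1$. In case (b), the min-max principle puts all $k_\ell$ in $[-T-8,8]$.

In case (a), suppose the set $\{k_\ell\}$ has a gap longer than $3Q$. Subtract $Q$ from every $k_\ell$ above the gap, and from every $j\in\mathcal J$ within distance 9 of such a $k_\ell$. This preserves the residues of the levels modulo $Q$, their distinctness and their operators $S_j$. So it preserves the size of the witness and the event that it occurs. Repeat this step, and then translate all the integers by a multiple of $Q$. We may thus assume that $0\le k_\ell\le3QN$.

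In both cases, each $k_\ell$, each $j$ and each $r(j)$ now has at most $T^C$ possible values. Lemma 14 and $T\le N$ prove the claim.

Put $M=2(C_1N\log T+2)/h$. By a union bound, the probability that some witness of size at least $M$ occurs is at most $1/4$. With probability at least $1/2$, none occurs and (7) holds. Fix such matrices.

Let $L\in\mathscr C$, and choose a model of it. Call $j$ *active* if $g_j(L)\ne0$. There are at most $2n$ active levels in case (a) and at most $T+1$ in case (b), hence at most $2T$ in both. By the min-max principle, each is within distance 9 of some $k_\ell$.

For an active $j$, let $r^*_j$ be the least $r$ with $\theta_{j,r}=\pi/2$. All later weights $\xi_{j,r}$ vanish, so level $j$ has at most $3\cdot2^{r_j^*}$ nonzero framelets. There are three kinds of active level.

1. Those with $r_j^*=r_0$ contribute at most $6N$ framelets in total, by (6).
2. Those with $r_j^*>r_0$ and $2^{r_j^*-1}<8d_j$ contribute at most $48\sum_jd_j$.
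3. For each remaining level, $\rho_{j,r_j^*-1}(L)>\eta^2$. By Lemma 15(c), the event $\mathcal A(j,r_j^*-1)$ occurs. These levels form a witness that occurs, so they contribute at most $6M$.

By (12), the number of nonzero framelets is at most
$$CN\Big(\frac h\alpha+\frac{\log T}h\Big)\le CN\sqrt{\frac{\log T}\alpha},$$
where we used $\alpha\log T\ge1$.

Proposition 13 gives tightness, the ratio and stability. It also gives the bound on $\mathscr L_{N,J}$, where at most $J+2$ levels are active. ∎

## 7 Toy Example to Illustrate the Two Bounds

Let $N=3$, and let $a,b$ be an orthonormal basis of $H$. For $0\le t\le\pi$, put
$$u_t=a\cos t+b\sin t,\qquad v_t=-a\sin t+b\cos t,\qquad L_t=\tfrac13u_tu_t^\top+v_tv_t^\top .$$
The weights of $L_t$ are $\frac13+\frac23u_t(p)u_t(q)\ge0$, and $L_\pi=L_0$. So this is a loop of graphs. In a scheme of ratio $K<3$, every nonzero framelet is an eigenvector.

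Three nonzero framelets are not enough. If they were, exactly one would be parallel to $u_t$ at each time, and by continuity its index $i$ would be constant. But $u_\pi=-u_0$, so $\langle\psi_i(L_t),u_t\rangle$ changes sign and vanishes somewhere.

Four are enough. Put $\varphi=\min\{2t,\pi\}$ and $\vartheta=\max\{2t-\pi,0\}$. The vectors
$$\mathbf 1/\sqrt3,\qquad u_t\cos\varphi,\qquad u_t\sin\varphi,\qquad v_t\cos\vartheta,\qquad v_t\sin\vartheta$$
form a tight scheme on the loop, and at every time at least one of them is zero.

Each band needs an extra framelet somewhere, but the two bands need not pay at the same graph. Theorem 5 forces of order $\sqrt{\log N}$ bands to pay in full at one graph. Theorem 9 shows that no greater total can be forced, up to a constant factor.

## 8 Discussion

**Choice of chain.** The frequencies in Zheng et al. (2022) refer to a chain-based basis and not to the eigenvectors of $L$, so Theorem 3 does not apply literally to their system. Theorem 5 applies to any continuous version of it in which each level determines the signals in the corresponding Laplacian band. No soft or learned chain gives such a version bounded redundancy on all graphs.

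**Bandwidth.** Wider filters help very little. By Theorem 3(i), a scheme on $\mathscr L_N$ with redundancy $r$ needs a ratio $K\ge N^{c/r^2}$.

**What remains open.** The order of the least redundancy is settled for continuous schemes, and for stability constants of order $\log\log N$ or more. For an absolute stability constant, our bounds differ by a factor $\sqrt{\log\log N}$, which comes entirely from Lemma 10.

The framelets of Definition 12 are localized in frequency, but we prove neither vertex localization nor a fast transform for them. The lower bounds hold whether or not these properties are imposed. We do not know whether they can be obtained at redundancy $O(\sqrt{\log N})$.

## Appendix A. Table of Notations

| Symbol | Meaning |
|---|---|
| $H$, $n$ | Signals of mean zero, and their dimension $N-1$ |
| $H_L(I)$ | Signals with spectrum in $I$ |
| $\mathscr L_{N,J}$, $\mathscr L_{E,J}$ | Laplacians with $J$ octaves, and those supported on $E$ |
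| $d(L,L')$ | Relative distance between Laplacians |
| $K$ | Bandwidth ratio of a scheme |
| $T$ | Bound on edges per vertex and on octaves, or $N$ for the class of all graphs |
| $g_j(L)$, $\mathbf D_j$ | Filter and downsampling operator at level $j$ |
| $\Omega_{j,r}$, $\rho_{j,r}$, $\xi_{j,r}$ | Sketch with $2^r$ rows, its error and its weight |
| $\mathbf W(L)$ | Framelet analysis operator |
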